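# Computing the Maximum Bichromatic Discrepancy by Repeated Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobkin, Gunopulos and Maass showed that the maximum bichromatic discrepancy of $n$ planar points for axis-parallel rectangles can be computed in $O(n^2\log n)$ time and $O(n)$ space. We give a short proof that replaces their sweep and dynamic tree by one three-term rule. It allows real weights and repeated coordinates. The same rule proves their theorem on the numerical discrepancy, without dynamic convex hulls.

## 1. Introduction

This paper is about finding the heaviest axis-parallel rectangle in a set of points with positive and negative weights. The problem comes up when one fits a rectangle to labeled examples or evaluates a two-coloring of a point set. A continuous version measures the quality of sampling patterns in graphics. Our aim is a simpler proof of the main theorem of Dobkin, Gunopulos and Maass ([DGM], Theorem 4).

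The two parts of the introduction describe the known proofs and the origins of this one. Section 2 contains the whole proof, first in one dimension and then in two. Section 3 applies the same method to the numerical discrepancy. Neither section uses a result from the literature other than sorting. All algorithms are deterministic and run on a RAM with unit-cost real arithmetic.

### 1.1 Sweeps and dynamic trees

The proof in [DGM] fixes the bottom of the rectangle and sweeps the top upward. This leads to a dynamic problem: maintain the heaviest interval of a changing sequence. It is solved with a balanced tree.

Cortés et al. [CDP] use a tree of fixed shape, and theirs is the simplest published proof that we know (see [FHPS] for a recent account). Each node stores a total, a best prefix, a best suffix and a best interval. Four recurrences, justified by cases, restore these values after each update.

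Fewer values suffice if the rectangle must pass through a given point. This idea appears in [DGM] for the numerical discrepancy (Lemmas 16 and 17). Acharyya et al. [ADNP] use it for weighted rectangles, with a tree of prefix sums that has three values per node. The familiar tree of totals and best prefixes [L] would need two. For the numerical discrepancy, [DGM] also needs the algorithm of [DE] and the dynamic convex hulls of [OvL].

Barbay et al. [BCNP] reduced the time for the bichromatic problem to $O(n^2)$, by combining interval summaries in two nested recursions (see also [C]). We do not match that bound. We prove the bounds of [DGM].

### 1.2 Halving

We too fix a point on the bottom side of the rectangle. We then remove every second column, handing its weight to the inner neighbor where that weight is positive, and to the outer neighbor where it is negative. After $\lceil\log_2 n\rceil$ rounds, the column of the fixed point holds the answer for every height of the top side.

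Each round turns a sequence of weights into a sequence of weights. Consequently there are no interval summaries to define, no dynamic problem to solve, and no data structure beyond sorted lists. The rule is also monotone, which is what makes convex hulls unnecessary in section 3.

Several ingredients are old. In terms of prefix sums, a halving is one round of a knockout tournament, written in differences. Storing differences of extrema is a device of Sleator and Tarjan [ST], and is folklore for segment trees. Eliminating the odd positions recalls cyclic reduction [H]. Merging lists of pieces is the standard way to compute envelopes [A], and the count of crossings in section 3 is in the spirit of kinetic tournaments [BGH]. Our contribution is the rule in this form and the two proofs drawn from it, which we have not seen elsewhere.

## 2. Computing the maximum bichromatic discrepancy

### 2.1 The problem

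Let $S$ be a set of $n$ points in the plane, with weights $\chi:S\to\mathbb R$. Points may share coordinates. A *rectangle* is a product of two bounded intervals. Each interval may contain or omit either endpoint, and may be degenerate. Put

$$\Delta(R)=\sum_{q\in R\cap S}\chi(q).$$

The *maximum bichromatic discrepancy* is the largest value of $|\Delta(R)|$. To find it we maximize $\Delta$ twice, once for $\chi$ and once for $-\chi$.

### 2.2 The 1-d case

Write $u^+=\max(u,0)$ and $u^-=\min(u,0)$, so that $u=u^++u^-$. For a real sequence $c=(c_i)_{i\in\mathbb Z}$ and integers $l,r\ge0$, let

$$c[l,r]=c_{-l}+\dots+c_0+\dots+c_r .$$

To *halve* $c$, move each term $c_i$ to position $i/2$, **rounding toward 0 if the term is positive and away from 0 if it is negative**, and add the terms that land together. Explicitly, the new sequence is

$$
c'_j=\begin{cases}
c_{2j-1}^-+c_{2j}+c_{2j+1}^+ & \text{if } j>0,\\
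c_{-1}^++c_0+c_1^+ & \text{if } j=0,\\
c_{2j-1}^++c_{2j}+c_{2j+1}^- & \text{if } j<0.
\end{cases}
$$

*Lemma 1:* After $k$ halvings, the term at position 0 equals $\max\{c[l,r] : 0\le l,r<2^k\}$.

*Proof:* Positions $-l,\dots,r$ receive the terms $c_{-2l},\dots,c_{2r}$, and also the next term on either side if it is positive. Hence

$$c'[l,r]=c_{-2l-1}^++c[2l,2r]+c_{2r+1}^+=\max\{c[L,R] : \lfloor L/2\rfloor=l,\ \lfloor R/2\rfloor=r\}.$$

Apply this $k$ times, starting from $l=r=0$. □

For example, with position 0 written first and zeros elsewhere,

$$(1,-2,3,1,-4,-1,6,-2)\to(1,2,-4,5,-2)\to(3,1,-2)\to(4,-2),$$

and 4 is the largest prefix sum of the first sequence.

One halving uses $c_i$ only at positions $\lfloor i/2\rfloor$ and $\lceil i/2\rceil$. We say that the terms at these positions, and all terms computed from them later, *depend* on $c_i$.

*Lemma 2:* After any number of halvings, at most two terms depend on $c_i$.

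*Proof:* Two adjacent positions $2j$ and $2j\pm1$ are used only at the two adjacent positions $j$ and $j\pm1$. The claim follows by induction. □

### 2.3 The 2-d case

A *column* is a vertical line through a point of $S$. The terms of our sequence are now functions of a height $t$, and we halve pointwise in $t$.

*Algorithm 1:*

1. Sort $S$ by $x$ coordinate, and by height within each column.
2. For each $p=(x_p,y_p)\in S$:

   (a) Number the columns from left to right by consecutive integers, with $p$ in column 0. For $t\ge y_p$, let $c_i(t)$ be the weight of the points of column $i$ with height in $[y_p,t]$. Let $c_i=0$ if there is no column $i$.

   (b) Halve the sequence $\lceil\log_2 n\rceil$ times.

   (c) Find the maximum of the function at position 0.
3. Return the largest of these maxima, or 0 if all are negative.

*Theorem 1:* For $n$ points in the plane with arbitrary real weights, a rectangle maximizing $\Delta$ and a rectangle maximizing $|\Delta|$ can be found in $O(n^2\log n)$ time and $O(n)$ space.

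*Proof:* In step 2(a), the sum $c[l,r](t)$ is the weight of the closed rectangle that spans the heights from $y_p$ to $t$ and the columns numbered between $-l$ and $r$. Every rectangle $R$ that meets $S$ has the same weight as one of these: take the bounding box of $R\cap S$, and let $p$ be a point of $S$ on its bottom side. All other rectangles have weight 0. Column numbers satisfy $|i|<n$, so by Lemma 1 the algorithm returns $\max\Delta$.

For the cost, store each of the step functions at positions $|i|<n$ as a sorted list: its value at $y_p$, then the height and new value at each jump. Step 2(a) builds these lists in $O(n)$ time. A halving obtains each new list by merging three old ones, and reads each old list at most twice. A function can jump only at the height of a point in a column on which it depends. By Lemma 2, the lists at any stage therefore contain at most $2n$ jumps in all. So each of the $n\lceil\log_2n\rceil$ halvings takes $O(n)$ time. The space is $O(n)$, since the old lists can be discarded.

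Given the best $p$ and $t$, a scan of the original numbers $c_i(t)$ on each side of 0 finds $l$ and $r$, and hence the rectangle. If the maximum is 0, any rectangle missing $S$ will do. A second run with $-\chi$ handles $|\Delta|$. □

The application to learning in [DGM] follows with the same bounds. Give each example weight $+1$ if its label is 1 and weight $-1$ otherwise, adding the weights of coincident examples. If $N$ examples have label 1, then $R$ misclassifies exactly $N-\Delta(R)$ examples. Thus Algorithm 1 minimizes disagreement.

## 3. Computing the maximum numerical discrepancy

We now prove the other planar theorem of [DGM] (Theorem 7) with the same algorithm. Only the initial functions change.

### 3.1 The problem

For $S\subset[0,1]^2$ and a rectangle $R\subseteq[0,1]^2$, put

$$D(R)=|R\cap S|/n-\operatorname{area}(R).$$

The *maximum numerical discrepancy* is the largest value of $|D(R)|$. It is also the supremum over closed rectangles, because every rectangle is an increasing union of closed ones.

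Cut $[0,1]$ at 0, at 1 and at the $x$ coordinates of $S$. The *columns* are now the cut points and the open intervals between them, at most $2n+3$ in all. The *anchors* are the points of $S$, together with one point at height 0 in each column. A rectangle *rests on* an anchor $(x,a)$ if its $x$ interval is a union of columns and contains $x$, and its $y$ interval has lower endpoint $a$.

*Lemma 3:* To maximize $D$, it suffices to consider rectangles $I\times[a,t]$ that rest on an anchor. To maximize $-D$, it suffices to consider rectangles $I\times(a,t)$ that rest on an anchor.

*Proof:* For $D$, replace $R$ by the bounding box of $R\cap S$, or by a single point of $S$ if $R\cap S$ is empty. This does not decrease $D$.

For $-D$, the choice $t=a$ gives the value 0, so we may assume that $R$ has positive area. Replace $R$ by its interior, and move its vertical sides outward to the nearest cut points. Then lower its bottom side until the relative interior of that side contains a point of $S$ or lies at height 0. No point enters the open rectangle, its area does not decrease, and it now rests on an anchor. □

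### 3.2 The 2-d case

Fix an anchor $(x,a)$, and number the columns $X_i$ consecutively so that $x\in X_0$. For $t\in[a,1]$, start from

$$c_i(t)=D(X_i\times[a,t])\qquad\text{or}\qquad c_i(t)=-D(X_i\times(a,t)),\tag{1}$$

according to whether $D$ or $-D$ is to be maximized. As before, $c_i=0$ if there is no column $i$.

These functions are linear except for jumps at the heights of points. Their slopes are all nonpositive in the first case and all nonnegative in the second. A *breakpoint* of a function is a height in $(a,1)$ that has no neighborhood on which the function is linear.

*Lemma 4:* After $k$ halvings, the functions have $O((k+1)n)$ breakpoints in all.

*Proof:* Let $f$ be a function at some stage. A *crossing* of $f$ is a height in $(a,1)$, other than a breakpoint, where $f$ is zero and has nonzero slope. Every breakpoint of $f^+$ or $f^-$ is a breakpoint or a crossing of $f$.

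Cut $(a,1)$ at the heights of the points in the columns on which $f$ depends. The maps $u\mapsto u^+$ and $u\mapsto u^-$ are nondecreasing, so $f$ is a nondecreasing function of the initial terms. Hence $f$ is monotone on each of the resulting open intervals, and has at most one crossing in each. By Lemma 2, the functions of one stage have $O(n)$ cuts and intervals in all. They therefore have $O(n)$ crossings.

Each breakpoint at stage $k$ can be traced back, at the same height, to one of the at most $n$ initial breakpoints or to one of the $O(kn)$ earlier crossings. By Lemma 2, applied from the stage where it arises, each of these accounts for at most two breakpoints at stage $k$. □

*Algorithm 2:*

1. Sort $S$, and form the columns and anchors.
2. For each anchor and each of the two sequences (1), halve $\lceil\log_2(2n+3)\rceil$ times and find the maximum of the function at position 0.
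3. Return the largest of these maxima.

*Theorem 2:* The maximum numerical discrepancy of $n$ points in $[0,1]^2$ can be computed in $O(n^2\log^2n)$ time and $O(n\log n)$ space.

*Proof:* Lemmas 1 and 3 show that Algorithm 2 is correct.

Store each function as a sorted list of its breakpoints, together with $a$ and 1. Record the value at each entry and the linear piece between consecutive entries. Positive parts, negative parts and sums are then computed by scanning and merging, in time linear in the lengths of the lists. By Lemma 4, each halving takes $O(n\log n)$ time and space. There are $O(n)$ anchors, with $O(\log n)$ halvings for each.

The functions (1) are upper semicontinuous, and by Lemma 1 so is the final function at position 0. Its maximum is therefore attained at an entry of its list, and one more scan finds it. □

## 4. Conclusions and Problems

The two planar rectangle theorems of [DGM] follow from two properties of halving: it preserves the best sum around position 0, and it spreads each term over at most two positions. We leave two questions about the method.

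1. Algorithm 1 starts afresh for each point $p$. Can the halvings be shared, so as to give an equally short proof of the $O(n^2)$ bound of [BCNP] in linear space?
2. Lemma 4 counts every crossing as if it survived to the last stage. Can the extra logarithm in Theorem 2 be removed, by a sharper count or by a small change to the rule?
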